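# A short proof of pathwise concentration for Bayesian beliefs

Claude

*Autonomous unpublished manuscript*

Fudenberg, Lanzani, and Strack (2023) showed that on every sample path, Bayesian posteriors concentrate exponentially fast on the approximate minimizers of the Kullback–Leibler divergence from the empirical distribution, whatever the support of the prior. We prove their theorem, with the same exponent and the same explicit constant, in under a page. The proof compares probabilities outcome by outcome, so it needs no estimates on the divergence. It also gives an explicit constant for priors with convex support, and removes the common-support assumption from the Markov version of the theorem.

Keywords. Misspecified learning, Bayesian consistency, posterior concentration.

JEL classification. C11, D83.

## 1. Introduction

In many models of learning the data depend on the agent's own choices, so the analyst needs bounds on beliefs that hold for every sequence of observations. Diaconis and Freedman (1990) gave such a bound for full-support priors over the distributions on a finite set of outcomes. The main theorem of Fudenberg, Lanzani, and Strack (2023), henceforth FLS, allows the prior to have any support. It says that after $t$ observations, the posterior odds of the distributions that $\varepsilon$-minimize the Kullback–Leibler (KL) divergence from the empirical distribution are at least a constant times $e^{\alpha\varepsilon t}$, for any $\alpha<1$.

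This paper gives a short proof of that theorem. The idea is that if $q$ gives each observed outcome at least $\lambda$ times the probability that $p$ does, then it gives the sample at least $\lambda^t$ times the likelihood. Lemma 1 shows that for $\lambda<1$ and any $p$ in the support of the prior, there is a whole ball of such $q$, centered in the support and with a radius that does not depend on $p$. The theorem follows by taking $p$ to be a likelihood maximizer and applying Bayes rule.

The argument in FLS is the only earlier proof of the general theorem that we know of. It establishes a local Lipschitz bound for the divergence (their Lemma 3), and derives from it a concentration bound for each empirical distribution (their Claim 1 and Lemma 1). It then makes the constant uniform by following divergences and entropies along a sequence of empirical distributions and their minimizers (their Claim 2). We replace all three steps with one open-cover argument, in which neither the data nor the divergence appears.

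Section 3 states the theorem, and Appendices A.1 and A.2 contain its entire proof. The same argument yields two additions. Corollary 1 gives the constant in closed form when the support is convex, and Theorem 2 proves the Markov result of FLS without their assumption that all transition matrices in the support have the same zeros.

### 1.1 *The importance of the boundary*

Like Schwartz (1965), Berk (1966), Diaconis and Freedman (1990), and FLS, we bound the posterior by finding a set of distributions that fit the data well and have enough prior mass. The difficulty is to do this uniformly in the data, because the divergence is discontinuous at the boundary of the simplex. For example, after one success in $t$ Bernoulli trials the likelihood maximizer is $1/t$. A ball of fixed radius around it eventually contains $0$, which cannot explain the data at all.

Some earlier work handles the boundary with additional assumptions. Esponda, Pouzo, and Yamamoto (2021) obtain a uniform lower bound on the prior mass of approximate minimizers from continuity and compactness, under a domination condition on log-likelihood ratios. Fudenberg, He, and Imhof (2017) bound posterior means on every path when the prior density behaves like a power function at the boundary. FLS avoid such assumptions by centering the ball at a suitable approximate minimizer. We keep their idea of moving the center, but choose it differently.

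The outcome-by-outcome comparison comes from Blum and Kalai's (1999) analysis of Cover's (1991) universal portfolio. They use the fact that a mixture $\lambda p+(1-\lambda)u$ does at least $\lambda$ times as well as $p$ in every period. When the support of the prior is not convex these mixtures can leave it, and Lemma 1 supplies a substitute.[^1]

[^1]: Domination up to a factor is also the basis of the approximate Pareto sets of Papadimitriou and Yannakakis (2000). Lemma 1 is a close relative of Dickson's (1913) lemma, which says that a subset of $\mathbb N^k$ has finitely many minimal elements. We prove Lemma 1 directly and use neither result.

## 2. Setup

We use the model and notation of FLS. The set of outcomes $Y$ is finite, and $P=\Delta(Y)$ carries the total variation distance $\|p-q\|=\max_{Y'\subseteq Y}|p(Y')-q(Y')|$. In particular, $|p(z)-q(z)|\le\|p-q\|$ for every $z\in Y$. We write $B_r(p)$ for the ball of radius $r$ around $p$; it does not matter whether balls are open or closed.

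The agent's prior $\mu_0\in\Delta(P)$ has support $\Theta$, a compact set. Given data $(y_1,\dots,y_t)$ with $t\ge1$, the likelihood and the posterior are

$$
L(p)=\prod_{\tau=1}^t p(y_\tau),\qquad \mu_t(C)=\frac{\int_C L\,d\mu_0}{\int_\Theta L\,d\mu_0}.
$$

Let $f_t$ be the empirical distribution of the data, and let $L^*=\max_{p\in\Theta}L(p)$. We consider data that some element of $\Theta$ can generate, so that $L^*>0$. Equivalently, $f_t$ belongs to

$$
\Delta^\Theta(Y)=\{f\in P:\operatorname{supp}f\subseteq\operatorname{supp}p\text{ for some }p\in\Theta\}.
$$

The KL divergence is $H(f,p)=\sum_{z\in\operatorname{supp}f}f(z)\log(f(z)/p(z))\in[0,\infty]$, and its $\varepsilon$-minimizers are

$$
M_\varepsilon(f)=\Big\{q\in\Theta:H(f,q)\le\min_{p\in\Theta}H(f,p)+\varepsilon\Big\}.
$$

Because $L(p)=L(f_t)e^{-tH(f_t,p)}$ and $L(f_t)>0$,

$$
M_\varepsilon(f_t)=\{q\in\Theta:L(q)\ge e^{-\varepsilon t}L^*\}.\tag{1}
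$$

This identity is the only fact about the divergence that the proof uses.

## 3. The rate of concentration

**Definition 1** (FLS). Let $\phi:\mathbb R_{++}\to\mathbb R_{++}$. A prior $\mu_0$ with support $\Theta$ is *$\phi$ positive on $\Theta$* if $\mu_0(B_r(p))\ge\phi(r)$ whenever $p\in\Theta$ and $r>0$.

**Theorem 1** (FLS, Theorem 1). *Fix a nonempty compact $\Theta\subseteq P$, a function $\phi:\mathbb R_{++}\to\mathbb R_{++}$, and $\alpha,\varepsilon\in(0,1)$.*

*(i) There is $A(\varepsilon)>0$ such that every prior that is $\phi$ positive on $\Theta$ satisfies*

$$
\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge A(\varepsilon)e^{\alpha\varepsilon t}\qquad\text{for all }t\in\mathbb N\text{ and }f_t\in\Delta^\Theta(Y).
$$

*(ii) When $\underline q:=\inf_{q\in\Theta}\min_{z\in\operatorname{supp}q}q(z)$ is positive, one such constant is*

$$
A(\varepsilon)=\phi\big(\min\{\underline q/2,(1-\alpha)\varepsilon\}\,\underline q/2\big).
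$$

The odds are read as $+\infty$ when $\mu_t(M_\varepsilon(f_t))=1$. As in FLS, all priors with the same $\Theta$ and $\phi$ share one constant. The following example shows that the dependence on $\Theta$ cannot be removed.

**Example 1.** Let $Y=\{0,1\}$, and describe a distribution by the probability of outcome $1$. For $\delta\in(0,1/4)$, let the prior put mass $2\delta$ on the point $3\delta$ and mass $1-2\delta$ on the point $\delta$. A ball of radius $r$ around either point has mass at least $2\delta$, and has mass $1$ if $r>2\delta$. So each of these priors is $\phi$ positive on its support for $\phi(r)=\min\{r,1\}$. After the observation $y_1=1$ we have $M_\varepsilon(f_1)=\{3\delta\}$, since $1/3<e^{-\varepsilon}$. The posterior odds of this set are $6\delta/(1-2\delta)$, which tends to $0$ with $\delta$. ◊

### 3.1 *Proof sketch of Theorem 1*

The proof rests on one property of bounded sets of nonnegative vectors. For such a vector $p$, write $\operatorname{supp}p=\{z:p(z)>0\}$.

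**Lemma 1.** *Let $Y$ be a finite set, $\Theta\subseteq[0,1]^Y$, and $\lambda\in(0,1)$. There is $r>0$ such that for every $p\in\Theta$, some $c\in\Theta$ satisfies*

$$
c(z)\ge\lambda p(z)+r\qquad\text{for all }z\in\operatorname{supp}p.\tag{2}
$$

For a single $p$ we could take $c=p$, so the content of the lemma is that one $r$ works for every $p$. The boundary causes no trouble because (2) is one-sided: as a coordinate of $p$ falls toward zero, the inequality becomes easier for a given $c$ to satisfy.

To obtain the theorem, let $\lambda=e^{-(1-\alpha)\varepsilon}$ and let $p$ maximize the likelihood. The ball $B_r(c)$ has prior mass at least $\phi(r)$, and its elements have likelihood at least $\lambda^tL^*$. The elements of $\Theta\setminus M_\varepsilon(f_t)$ have likelihood below $e^{-\varepsilon t}L^*$. The odds are therefore at least $\phi(r)\lambda^te^{\varepsilon t}=\phi(r)e^{\alpha\varepsilon t}$. Part (ii) is the case in which $c=p$ works uniformly.

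### 3.2 *Implications of the proof*

Any $r$ that satisfies Lemma 1 gives the constant $A(\varepsilon)=\phi(r)$. When $\Theta$ is convex, the mixtures of Blum and Kalai (1999) provide an explicit $r$, even if $\underline q=0$.

**Corollary 1.** *Suppose $\Theta$ is convex. Let $u\in\Theta$ have a support that contains the support of every element of $\Theta$, and let $m=\min_{z\in\operatorname{supp}u}u(z)$. Then Theorem 1(i) holds with $A(\varepsilon)=\phi\big((1-\alpha)\varepsilon m/2\big)$.*

Such a $u$ always exists: choose one element of $\Theta$ for each support that occurs, and average them.

When $\Theta=P$ we can take $u$ uniform, so that $m=1/|Y|$. In this case Pinsker's inequality, $\|f-q\|\le\sqrt{H(f,q)/2}$, gives $M_{\delta^2}(f_t)\subseteq B_\delta(f_t)$ for $\delta\in(0,1)$. Setting $\alpha=1/2$ and $\varepsilon=\delta^2$ then recovers the uniform consistency result of Diaconis and Freedman (1990), in the form

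$$
\frac{\mu_t(B_\delta(f_t))}{1-\mu_t(B_\delta(f_t))}\ge\phi\Big(\frac{\delta^2}{4|Y|}\Big)e^{\delta^2t/2}.
$$

## 4. Markovian beliefs

Now suppose the agent believes that outcomes follow a Markov chain. The support $\Theta$ of the prior is then a compact set of transition matrices, and $\phi$ positivity refers to the distance $\|\pi-\pi'\|=\frac12\sum_{z,z'}|\pi(z'|z)-\pi'(z'|z)|$. Given an initial outcome $y_0$, the posterior is formed from the likelihood $L(\pi)=\prod_{\tau=1}^t\pi(y_\tau|y_{\tau-1})$, and again $L^*=\max_{\pi\in\Theta}L(\pi)$.

Let $f_t$ be the empirical distribution of transitions. FLS measure fit by $\mathcal H(f_t,\pi)=-\frac1t\log L(\pi)$, so the $\varepsilon$-minimizers are

$$
\mathcal M_\varepsilon(f_t)=\{\pi\in\Theta:L(\pi)\ge e^{-\varepsilon t}L^*\}.
$$

**Theorem 2.** *Fix a nonempty compact set $\Theta$ of transition matrices, $\phi:\mathbb R_{++}\to\mathbb R_{++}$, and $\alpha,\varepsilon\in(0,1)$. There is $A(\varepsilon)>0$ such that*

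$$
\frac{\mu_t(\mathcal M_\varepsilon(f_t))}{1-\mu_t(\mathcal M_\varepsilon(f_t))}\ge A(\varepsilon)e^{\alpha\varepsilon t}
$$

*for every prior that is $\phi$ positive on $\Theta$, every $t\in\mathbb N$, and all data with $L^*>0$.*

Theorem 3 of FLS reaches this conclusion when all matrices in $\Theta$ have the same zero entries. That assumption can fail for natural models.

**Example 2.** Let $Y=\{0,1,2\}$, and let $\Theta$ consist of all transition matrices under which the outcome is a martingale, as in Example 3 of FLS. Then $0$ and $2$ are absorbing, and from $1$ the chain moves to each of them with some probability $a\in[0,1/2]$. The matrix with $a=0$ has zeros that the others do not, so the common-support assumption fails, but Theorem 2 applies. ◊

## 5. Conclusion

Given $\phi$ positivity, pathwise concentration uses only one feature of the model: the likelihood is a product of $t$ factors, each of which is one of finitely many bounded coordinates of the parameter. This is why the i.i.d. and Markov cases have the same proof, and why the shape of the prior's support affects the constant in the bound but not its exponent.

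## Appendix

### A.1 *Proof of Lemma 1*

There are finitely many possible supports, and (2) is preserved when $r$ decreases. So it suffices to find an $r$ for the set $\Theta_S$ of elements of $\Theta$ with a given support $S$. For $r>0$, let

$$
U_r=\bigcup_{c\in\Theta_S}\big\{x\in\mathbb R^Y:c(z)>\lambda x(z)+r\text{ for all }z\in S\big\}.
$$

These sets are open, and they grow as $r$ decreases.

Let $x$ be in the closure of $\Theta_S$. Any $c\in\Theta_S$ close enough to $x$ has $c(z)>\lambda x(z)$ for all $z\in S$. Where $x(z)>0$ this holds because $\lambda<1$, and where $x(z)=0$ it holds because $c(z)>0$. Since $S$ is finite, $x\in U_r$ for some $r>0$.

Thus the nested open sets $U_r$ cover the closure of $\Theta_S$. That closure is compact, so a single $U_r$ contains it. □

### A.2 *Proof of Theorem 1*

(i) Let $\lambda=e^{-(1-\alpha)\varepsilon}$, and let $r$ satisfy Lemma 1 for $\Theta$ and $\lambda$. We show that $A(\varepsilon)=\phi(r)$ works.

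Given data with $f_t\in\Delta^\Theta(Y)$, choose $p\in\Theta$ with $L(p)=L^*>0$, and choose $c\in\Theta$ as in (2). Every observed outcome lies in $\operatorname{supp}p$, so every $q\in B_r(c)$ satisfies

$$
q(y_\tau)\ge c(y_\tau)-r\ge\lambda p(y_\tau)\qquad\text{for }\tau=1,\dots,t.
$$

Multiplying over $\tau$ gives $L(q)\ge\lambda^tL^*\ge e^{-\varepsilon t}L^*$. By (1), $M_\varepsilon(f_t)$ therefore contains $B_r(c)\cap\Theta$, which has prior mass at least $\phi(r)$. In particular, the posterior is well defined. Also by (1), $L<e^{-\varepsilon t}L^*$ on $\Theta\setminus M_\varepsilon(f_t)$. Hence

$$
\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}
=\frac{\int_{M_\varepsilon(f_t)}L\,d\mu_0}{\int_{\Theta\setminus M_\varepsilon(f_t)}L\,d\mu_0}
\ge\frac{\phi(r)\,\lambda^tL^*}{e^{-\varepsilon t}L^*}
=\phi(r)\,e^{\alpha\varepsilon t}.
$$

(ii) Since $1-e^{-x}\ge x/2$ for $x\in[0,1]$, we have $1-\lambda\ge(1-\alpha)\varepsilon/2$. So $r=\min\{\underline q/2,(1-\alpha)\varepsilon\}\,\underline q/2$ is at most $(1-\lambda)\underline q$. For this $r$, (2) holds with $c=p$ for every $p\in\Theta$, and the argument in (i) gives $A(\varepsilon)=\phi(r)$. □

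### A.3 *Proof of Corollary 1*

With $\lambda$ as above and $p\in\Theta$, let $c=\lambda p+(1-\lambda)u\in\Theta$. For $z\in\operatorname{supp}p$ we have $c(z)-\lambda p(z)\ge(1-\lambda)m\ge(1-\alpha)\varepsilon m/2$. So (2) holds with $r=(1-\alpha)\varepsilon m/2$, and Appendix A.2(i) gives $A(\varepsilon)=\phi(r)$. □

### A.4 *Proof of Theorem 2*

View $\Theta$ as a subset of $[0,1]^{Y\times Y}$, and take $r$ from Lemma 1 with the index set $Y\times Y$ and $\lambda=e^{-(1-\alpha)\varepsilon}$. Choose $p\in\Theta$ with $L(p)=L^*>0$, and choose $c\in\Theta$ as in (2).

If $\pi\in B_r(c)$, each row of $\pi-c$ sums to zero, so each entry has absolute value at most $\|\pi-c\|\le r$. Every observed transition lies in $\operatorname{supp}p$, so

$$
\pi(y_\tau|y_{\tau-1})\ge c(y_\tau|y_{\tau-1})-r\ge\lambda p(y_\tau|y_{\tau-1})\qquad\text{for }\tau=1,\dots,t.
$$

Thus $L\ge\lambda^tL^*$ on $B_r(c)$. The rest of Appendix A.2(i) applies with $\mathcal M_\varepsilon$ in place of $M_\varepsilon$, and gives $A(\varepsilon)=\phi(r)$. □
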